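# Polarization and Reversal in Locally Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what outsiders can make a community believe when everyone follows the locally Bayesian procedure of Li and Tan and the state is binary. If a network's matrix of influence weights converges after rescaling, the limit is symmetric and positive semidefinite. Conversely, whatever a community's internal links, a suitable surrounding network approximates any such matrix on that community. In particular, one signal can polarize it permanently along any prescribed split. Outsiders can also reverse the evidence. Suppose signals are informative and conditionally i.i.d., with log-likelihood ratios of finite variance. For every degree bound, one fixed group of honest agents, attached by a single link, makes any connected community obeying that bound certain of the false state with probability as close to one as desired. Yet with conditionally i.i.d., atomless log-likelihood ratios, no network is unanimously wrong in the long run more often than a single signal is wrong.

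JEL: D83, D85

Keywords: locally Bayesian learning, influence, polarization, mislearning.

## 1 Introduction

People who hear the same story from several friends often try not to count it twice. A farmer who knows that two of her neighbors talk to each other will discount their agreement about a new seed. She can make such corrections only for the connections she knows about, and survey evidence shows that this knowledge is limited and local (Breza, Chandrasekhar and Tahbaz-Salehi 2018). One might still expect partial correction to be harmless. Some reports are overweighted, but good news should remain good news.

Li and Tan (2016, 2020) model this behavior. Each agent knows her neighbors and the links among them, and updates as a Bayesian would if nobody else existed. Learning is correct in social quilts, which are tree-like unions of cliques. Two features cause errors elsewhere. Circles return a signal to those who have already heard it, and overlapping cliques lead agents to infer offsetting signals that nobody received. Li and Tan (2016, Section 4.3) analyze each feature separately and explain why their interaction is hard to track.

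We ask what this interaction makes possible. Fix a community and all the links within it. *What can its members be led to believe by outsiders who report honestly and follow the same procedure?*

Our first result characterizes long-run influence. Consider the matrix recording how many net copies of each agent's signal each agent has counted. If it converges after rescaling, its limit is symmetric and positive semidefinite. Up to arbitrarily small error, there is no other restriction on the block that belongs to the community. Thus the community's own links tell us nothing about who will end up agreeing with whom. Even a clique can be split into two prescribed camps, certain of opposite states, by a single signal.

Our second result shows that errors can point systematically away from the truth. Fix a degree bound, a tolerance $\varepsilon$, and a common informative signal distribution whose log-likelihood ratio has finite variance. We construct one finite group that can be attached, by a single link, to any connected community obeying the degree bound. Whichever state is true, and however large the community, all its members become certain of the other state with probability at least $1-\varepsilon$. They also reach the false conclusion when everyone receives the same correct signal.

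Our third result limits this failure. In every network, outside a proper linear subspace of signal realizations, a lasting unanimous opinion agrees with a fixed, nonnegatively weighted sum of the signals. With conditionally i.i.d., atomless log-likelihood ratios, unanimous error is therefore no more likely than the error of one signal. So almost everyone can be wrong almost always, but everyone cannot.

The constructions rest on a small network that we call an *inverter*: four agents in a circle who have many common friends. When one of the four receives news that grows at a suitable exponential rate, her neighbor on the circle moves in the opposite direction. Echo chambers supply exactly this kind of news. Two echo chambers connected through an inverter therefore drive each other toward opposite certainties.

The closest earlier result is Li and Tan's failure of the law of large numbers, in which wrong early signals are amplified until correct later ones cannot offset them. Related amplification occurs under naive inference (Eyster and Rabin 2010, Levy and Razin 2018, Dasaratha and He 2020). These mechanisms give signals nonnegative weights, as does DeGroot averaging (DeMarzo, Vayanos and Zwiebel 2003, Golub and Jackson 2010), so they cannot overturn unanimous evidence. Eyster and Rabin (2014) show that rational correction for redundancy can require negative weights on observed actions. Here incomplete correction leaves lasting negative weights on the signals themselves.

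Other work obtains persistent disagreement from stubborn agents (Acemoglu et al. 2013), antagonistic ties (Altafini 2013), coarse actions (Dasaratha and He 2020), or heterogeneous misspecification (Bohren and Hauser 2021). Our agents all use one rule and exchange their full beliefs. Breza, Chandrasekhar and Tahbaz-Salehi (2018) show that an agent who misperceives a directed network can mislearn a real-valued state almost surely. In Frick, Iijima and Ishii (2020), misperceiving others' characteristics can make long-run beliefs independent of the truth. In our construction the community's belief tracks the truth closely, with the wrong sign.

Section 2 describes the model and Section 3 develops its main properties. Section 4 presents the three results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

A network is a finite undirected graph. A *clique* is a nonempty set of mutually linked agents, possibly a single agent. For a clique $\sigma$, let $g_\sigma$ be the set of agents $h$ for which $\sigma\cup\{h\}$ is a clique. A network *contains* $H$ if $H$ is an induced subnetwork, so that links among members of $H$ are neither added nor removed.

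The state $\theta\in\{0,1\}$ has a uniform prior. Agents receive signals in periods $0,\dots,T-1$, where $T\ge1$ is finite. Signals are independent conditional on the state. We identify agent $i$'s period-$t$ signal with its log-likelihood ratio $x_t^i\in\mathbb R$ in favor of state 1, and set $x_t^i=0$ in all other periods.

### 2.1 The learning procedure

Let $b_t^i$ be the log odds that agent $i$ reports in period $t$. Agents also form estimates of their neighbors' estimates, and so on within each clique. By Lemma 1 of Li and Tan (2016), these depend only on the set $\sigma$ of agents involved. Write $b_t^\sigma$ for their log odds, with $b_t^{\{i\}}=b_t^i$. Taking logarithms in equations (2)–(7) of that paper gives

$$
b_{t+1}^\sigma=b_t^\sigma+\sum_{h\in g_\sigma}\left(b_t^h-b_t^{\sigma\cup\{h\}}\right)+x_t^\sigma,\qquad b_0^\sigma=0, \tag{1}
$$

where $x_t^{\{i\}}=x_t^i$ and $x_t^\sigma=0$ if $|\sigma|\ge2$. Each summand is the unexpected part of a report, which the members of $\sigma$ treat as news.

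Agent $i$ *becomes certain* of state 1 if $b_t^i\to+\infty$, and of state 0 if $b_t^i\to-\infty$. We write $b_t$ and $x_t$ for the vectors indexed by agents.

### 2.2 Remarks on the model

We use the procedure without any trust weights or other modification. As in the original, agents accept inferred signals of any strength and never revise their view of the network. Li and Tan (2016) assume finitely many signal values, but (1) does not depend on this. Theorems 1 and 2 allow finite signal spaces. The probability bound in Theorem 3 requires atomless log-likelihood ratios.

## 3 Main properties

We first remove the higher-order estimates from (1). Let $\mathbf 1_\sigma$ be the indicator vector of a clique, and define

$$
c_\sigma=\sum_{\text{cliques }\rho\supseteq\sigma}(-1)^{|\rho|-|\sigma|},\qquad
M(z)=I-\sum_\sigma\frac{c_\sigma z}{1+(|\sigma|-1)z}\,\mathbf 1_\sigma\mathbf 1_\sigma^\top,\qquad
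K(z)=\frac{M(z)}{1-z}. \tag{2}
$$

A subscript, as in $K_H$, identifies the network. The $c_\sigma$ are the counting numbers of the cluster variation method (Kikuchi 1951; Yedidia, Freeman and Weiss 2005). Without triangles, $(1+z)M(z)$ is the matrix in the Ihara–Bass formula for non-backtracking walks (Bass 1992).

**Lemma 1.** *In every network, $b_{t+1}=\sum_{\tau=0}^t\eta_{t-\tau}x_\tau$, where the matrices $\eta_t$ are given by $\sum_{t\ge0}\eta_tz^t=M(z)^{-1}$.*

Thus $\eta_t^{ij}$ is the net number of copies of $j$'s initial signal in $i$'s report at $t+1$.

**Example 1.** Take two triangles that share a link, and let $k,k'$ be the two unlinked agents. The counting numbers are $1$ on the triangles, $-1$ on the shared link, and zero elsewhere. Inverting $M$ gives $\sum_t\eta_t^{kk'}z^t=2z^2/(1-z^2)$. Agent $k$ alternates between two copies and none, as in Example 2 of Li and Tan (2016). $\diamond$

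**Definition 1.** *A nonzero matrix $P$ is a long-run influence matrix of a network if $\eta_t/a_t\to P$ for some positive numbers $a_t$.*

Such a matrix is determined up to a positive scalar. Example 1 shows that it need not exist.

**Proposition 1.** *Every $\eta_t$ is symmetric, and every long-run influence matrix is positive semidefinite.*

Positive semidefiniteness leaves room for negative entries off the diagonal. To produce them, define the *inverter* $I_m$. It consists of a circle $1,2,3,4$ and $m$ further agents, each linked to those four and to nobody else. Call a pair of positive integers $(\lambda,m)$ *admissible* if $\lambda\ge12$, $K_{I_m}(z)$ is invertible for all complex $|z|\le1/\lambda$, and

$$
\left[K_{I_m}(1/\lambda)^{-1}\right]_{12}<0. \tag{3}
$$

**Lemma 2.** *The pair $(12,90)$ is admissible. So is $(\lambda,3\lambda^2/4)$ for every sufficiently large even $\lambda$.*

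To interpret (3), imagine that agent 1 receives news of strength $\lambda^t$ in each period $t$. Invertibility means that the inverter's own echoes grow more slowly than this news. By Lemma 1, agent 2's revision $b_{t+1}^2-b_t^2$ is then asymptotic to $\lambda^t$ times the entry in (3). She moves against her neighbor's news.

The news will come from a *chamber*. It has agents $0,\dots,3\lambda+1$, with $i$ and $j$ linked when $|i-j|\equiv1\pmod3$. This is the graph of Andrásfai (1964), and its echoes grow at rate $\lambda$. We call agent 0 its *port*. Parts of a network will be connected by *wires*. A wire of length $\ell\ge3$ is a path with $\ell$ links whose interior agents are new and have no other links.

**Example 2.** Take $(\lambda,m)=(12,90)$, two chambers of 38 agents each, and one inverter of 94 agents. Join one port to agent 1 of the inverter and the other port to agent 2, using sufficiently long wires of equal length. Give one informative signal to any member of either chamber. By Lemmas 3 and 5 in the Appendix, her chamber becomes certain of the state that the signal favors. The other chamber becomes certain of the opposite state, although nobody has any evidence for it. $\diamond$

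## 4 Long-run learning outcomes

### 4.1 Which patterns of influence are possible

Proposition 1 has a converse. Write $P_{HH}$ for the block of $P$ indexed by the members of $H$.

**Theorem 1.** *Let $H$ be any network, $S$ a nonzero symmetric positive semidefinite matrix indexed by its agents, and $\varepsilon>0$.*

*(a) Some connected network containing $H$ has a long-run influence matrix $P$ such that $\operatorname{rank}P=\operatorname{rank}S$ and every entry of $P_{HH}-S$ is smaller than $\varepsilon$ in absolute value.*

*(b) If $H$ has no links and $S$ has rational entries, some connected network containing $H$ has a long-run influence matrix with $P_{HH}=S$.*

*In both cases $a_t$ can be taken proportional to $z_*^{-t}$ for some $z_*\in(0,1)$.*

So the closure of the set of attainable blocks $P_{HH}$ is exactly the positive semidefinite cone, for every $H$. The result is in the spirit of Debreu's (1974) theorem on excess demand: the model imposes a few restrictions, and nothing more can be deduced without knowing the environment.

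The proof connects several chambers pairwise through inverters. Each chamber then responds to the difference between its own evidence and the average evidence of all chambers. A member of $H$ can be given any mixture of these responses by choosing how many wires connect her to each chamber. Adding permuted copies of $H$ keeps all the responses growing at exactly the same rate.

**Corollary 1.** *Divide any network $H$ into two nonempty camps. There is a connected network containing $H$ in which, for all signal realizations outside one hyperplane, one camp becomes certain of state 1 and the other of state 0. This holds in particular when there is just one informative signal and a member of $H$ receives it.*

The signals decide which camp is right, but the outsiders' links decide who belongs to which camp.

### 4.2 Reversing the evidence

Say that signals are *standard* if, in each state, the $x_t^i$ with $0\le t<T$ are identically distributed with finite variance and are not almost surely zero. Their mean is then positive in state 1 and negative in state 0.

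**Theorem 2.** *For every $\Delta$ there is a $\bar\Delta$ with the following property. Given a standard signal distribution and $\varepsilon>0$, there is a connected network $F$ with a distinguished agent $f$, maximum degree at most $\bar\Delta$, and no clique of four agents, such that the following holds. Take any connected network $H$ of maximum degree at most $\Delta$, and link $f$ to any one of its members. Then, for every $T$:*

*(a) In each state, with probability at least $1-\varepsilon$, every member of $H$ becomes certain of the false state.*

*(b) If all signals take the same nonzero value, every member of $H$ becomes certain of the state that they speak against.*

The group $F$ does not depend on the size or shape of $H$, so it can be an arbitrarily small share of the population. Its members have no better information than anyone else.

To build $F$, arrange many chambers in a ring with an inverter between consecutive ones. The even and odd chambers polarize. Now give each even port one extra neighbor. The even side hears slightly more evidence, and over a long ring this advantage almost always puts it on the side of the truth. The odd side is then almost always wrong. Finally, connect $H$ to an odd chamber. Because degrees in $H$ are bounded, its own echoes grow too slowly to compete.

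### 4.3 When reversal is impossible

In this construction the community is wrong because some outsiders are right. Dissent of this kind cannot be designed away. Say that a network is *eventually unanimous* for a state if, from some period on, every agent gives it probability at least one half.

**Theorem 3.** *Fix any network and any $T$.*

*(a) There are weights $w_t^i\ge0$, not all zero, and a proper linear subspace $Z$ of signal realizations such that, outside $Z$, eventual unanimity for state 1 implies $\sum_{i,\,t<T}w_t^ix_t^i>0$. Outside $Z$, eventual unanimity for state 0 implies the reverse inequality.*

*(b) Suppose that every log-likelihood ratio $x_t^i$ with $0\le t<T$ is atomless, and that guessing the state from any one of them errs with ex ante probability at most $e$. Then eventual unanimity for the false state has ex ante probability at most $e$.*

The theorem does not assume that a long-run influence matrix exists. The bound in (b) is attained by one agent with one signal. We make no claim about realizations in $Z$, which can have positive probability when signals are discrete.

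These results also bear on the comparison with myopic learning. Li and Tan (2016, Observation 2) show that their procedure repeats information less than the myopic rule when the network satisfies their global connection symmetry condition. In log odds, the myopic rule is $b_{t+1}=(I+A)b_t+x_t$, where $A$ is the adjacency matrix, so its weights are nonnegative. With standard atomless signals, Lemma 6 in the Appendix shows that a myopic agent, at every date $t\ge1$, errs no more often than one signal does. In the networks of Theorem 2, the members of $H$ are therefore far more likely to end up wrong when they correct for local repetition than when they ignore it.

## 5 Conclusion

Correcting for repetition locally can change the direction in which evidence moves beliefs. Where long-run influence exists, it is symmetric and positive semidefinite, and on a given community it can approximate any matrix with those properties. This permits any pattern of two-camp polarization, as well as highly reliable mislearning by nearly everyone. A lasting unanimous opinion, in contrast, generically follows a nonnegatively weighted sum of the evidence.

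Our networks are designed for the purpose, and we have not bounded the lengths of their wires. Whether negative long-run influence is common in observed or random networks is a separate question, which formula (2) makes computable for any given network.

## A Appendix: Proofs

Throughout, $e_i$ is a coordinate vector and $J$ is a matrix of ones. We use Pringsheim's theorem (Flajolet and Sedgewick 2009, Theorem IV.6) in the following form. If a rational function has no pole in $[0,r)$ and its Taylor coefficients at zero are eventually nonnegative, then its Taylor series converges for $|z|<r$.

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Inclusion–exclusion gives

$$
\sum_{\rho\supseteq\sigma}c_\rho=1\quad\text{for every clique }\sigma. \tag{4}
$$

For each clique $\rho$, define $q_0^\rho=0$ and $q_{t+1}^\rho=q_t^\rho+\sum_{h\in\rho}(b_t^h-q_t^\rho)$. Put $\hat b_t^\sigma=\sum_{\rho\supseteq\sigma}c_\rho q_t^\rho$. Exchanging sums and using (4),

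$$
\hat b_{t+1}^\sigma=\hat b_t^\sigma+\sum_{h\in g_\sigma}\left(b_t^h-\hat b_t^{\sigma\cup\{h\}}\right). \tag{5}
$$

We claim that $b_t^\sigma=\hat b_t^\sigma+x_{t-1}^\sigma$. This holds at $t=0$; suppose it holds at $t$. For $|\sigma|\ge2$, the right sides of (5) and (1) coincide. For $\sigma=\{i\}$, the two occurrences of $\hat b_t^i$ in (5) cancel, and what remains is $b_{t+1}^i-x_t^i$. This proves the claim.

Let $B(z)=\sum_tb_tz^t$ and $X(z)=\sum_tx_tz^t$. The recursion for $q^\rho$ gives

$$
\sum_tq_t^\rho z^t=\frac{z}{1+(|\rho|-1)z}\,\mathbf 1_\rho^\top B(z).
$$

Substituting this into the claim for singletons yields $M(z)B(z)=zX(z)$. ∎

**Proof of Proposition 1.** Symmetry follows from (2). The matrix $M$ has no pole on $[0,1]$, $M(0)=I$, and $M(1)\mathbf 1=0$ by (4). So $\det M$ has a smallest positive zero $z_0\le1$. By continuity of eigenvalues,

$$
M(z)^{-1}\text{ is positive definite on }[0,z_0)\text{ and has a pole at }z_0. \tag{6}
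$$

Suppose $\eta_t/a_t\to P\ne0$. Then $\operatorname{tr}(P\eta_t)/a_t\to\operatorname{tr}(P^2)>0$. Pringsheim's theorem, applied to $\operatorname{tr}(PM(z)^{-1})$, shows that $a(z)=\sum_ta_tz^t$ converges on $[0,z_0)$. Hence $\sum_t\eta_tz^t$ converges there to $M(z)^{-1}$, with norm at most a constant times $a(z)$.

By (6), $a(z)\to\infty$ as $z\uparrow z_0$. Any finite set of terms is therefore negligible, and $M(z)^{-1}/a(z)\to P$. A limit of positive definite matrices is positive semidefinite. ∎

**Proof of Lemma 2.** Call the $m$ additional agents friends. The counting numbers are $1$ for triangles, $1-m$ for links of the circle, $-1$ for other links, $m-1$ for circle agents, and $1$ for friends. Put $s=1/z$ and

$$
\begin{aligned}
p_1&=s^3+2s^2+3s-2, & p_2&=s^3+2s^2+(m+1)s+2-2m,\\
p_3&=s^2+2s+1-m, & p_4&=s^4+s^3-(m-1)(s^2-5s+2).
\end{aligned}
$$

By (2), the matrix $s(s+1)(s+2)M$ has diagonal entry $p_1$ at a friend and $p_2$ at a circle agent. Its entry is $-s^2$ between a friend and a circle agent, and $s(m-s-2)$ between adjacent circle agents. All other entries vanish.

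This matrix acts as $p_1$ on zero-sum vectors supported on friends. On vectors supported on the circle, it acts as $p_2$ on $(1,0,-1,0)$ and $(0,1,0,-1)$, and as $(s+2)p_3$ on $(1,-1,1,-1)$. On the unit vectors that are constant on the circle and on the friends, respectively, it acts as

$$
\begin{pmatrix}(s+2)(s-1)^2+m(3s-2)&-2\sqrt m\,s^2\\-2\sqrt m\,s^2&p_1\end{pmatrix},
$$

whose determinant is $(s-1)(s+2)p_4$. Since $K^{-1}=\frac{s-1}{s}M^{-1}$,

$$
\left[K^{-1}\right]_{12}=\frac{(s-1)(s+1)}4\left(\frac{p_1}{(s-1)p_4}-\frac1{p_3}\right)=\frac{s(s+1)\,\bigl(p_1-m(2s-1)\bigr)}{p_3\,p_4}.
$$

A monic polynomial $s^n+\sum_{j<n}d_js^j$ has no root with $|s|\ge\lambda$, and is positive at $\lambda$, if $\sum_{j<n}|d_j|\lambda^j/\lambda^n<1$. It suffices to check this for $p_1,\dots,p_4$, together with $p_1(\lambda)<m(2\lambda-1)$.

For $(12,90)$, the four ratios are $326/1728$, $1558/1728$, $113/144$ and $20062/20736$, and the last inequality reads $2050<2070$. For $m=3\lambda^2/4$, the ratios tend to $0,\frac34,\frac34,\frac34$ as $\lambda\to\infty$, while $m(2\lambda-1)/p_1(\lambda)\to\frac32$. ∎

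### A.2 Connecting networks

In this subsection a *matrix function* is a symmetric matrix of real rational functions that equals $I$ at zero. Such a function $K$ has *leading root* $z_*\in(0,1)$ if:

- it has no pole on $|z|\le z_*$, and $z_*$ is the only point of that disc where it is singular; and
- $v^\top K'(z_*)v<0$ for every nonzero real $v\in\ker K(z_*)$.

We call $\ker K(z_*)$ its *leading space*. By continuity from zero, $K(z_*)$ is positive semidefinite. The leading root and space of a network $G$ are those of $K_G$.

**Lemma 3.**

*(a) If a network has leading root $z_*$, then $z_*^t\eta_t$ converges to a positive semidefinite matrix $P$ whose range is the leading space. Consequently*

$$
z_*^t\,b_{t+1}\longrightarrow P\sum_{\tau<T}z_*^\tau x_\tau. \tag{7}
$$

*(b) Let $K$ have leading root $z_*$, and let matrix functions $K_n$ of the same size converge to $K$ uniformly on a disc $|z|\le r$ with $r>z_*$. For large $n$, $K_n$ has a leading root $z_n$, and $z_n\to z_*$. Every limit point of a sequence of unit vectors in $\ker K_n(z_n)$ lies in $\ker K(z_*)$.*

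*(c) Split the coordinates into sets $U$ and $E$. Suppose $K$ has no pole and $K_{EE}$ is invertible on $|z|\le r$. If $\widetilde K=K_{UU}-K_{UE}K_{EE}^{-1}K_{EU}$ has leading root $z_*<r$, so does $K$. Its leading space is obtained by extending that of $\widetilde K$ through $v_E=-K_{EE}^{-1}K_{EU}v_U$.*

We call the operation in (c) *eliminating* $E$.

**Proof.** (a) Let $V$ be the leading space and $d=\dim V$. Write $K$ in blocks for $V\oplus V^\perp$. Near $z_*$, the $V^\perp$ block is invertible and the off-diagonal blocks are $O(z-z_*)$. The Schur complement on $V$ is $(z-z_*)N+O((z-z_*)^2)$, with $N$ negative definite.

So $\det K$ has a zero of order $d$, and $K^{-1}$ has a simple pole with residue $N^{-1}\oplus0$. The function $M^{-1}=K^{-1}/(1-z)$ has no other pole on a disc of radius slightly above $z_*$. Extracting coefficients gives

$$
z_*^t\eta_t\to\frac{(-N^{-1})\oplus0}{z_*(1-z_*)}.
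$$

Lemma 1 then gives (7).

(b) Shrink $r$ so that $z_*$ is the only zero of $\det K$ on the disc. The local expansion in (a) applies to $K$. By Hurwitz's theorem, $\det K_n$ eventually has exactly $d$ zeros on the disc, counted with multiplicity, and they tend to $z_*$.

For small $\delta>0$, the same expansion shows that $K(z_*+\delta)$ has $d$ negative eigenvalues, while $K(z_*-\delta)$ is positive definite. Both statements hold for $K_n$ when $n$ is large. Each of its $d$ smallest eigenvalues therefore vanishes between these points. The nullities at its real zeros thus sum to at least $d$. Since the order of a zero of a determinant is at least the nullity, all $d$ zeros are real.

Let $z_n$ be the smallest of them. The statement about limit points follows by continuity. Together with the locally uniform convergence $K_n'\to K'$, it gives the required negativity on $\ker K_n(z_n)$.

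(c) We have $\det K=\det K_{EE}\det\widetilde K$, and solving the $E$ rows gives the description of the kernel. Let $L(z)$ be the extension map, so that $\widetilde K=L^\top KL$. If $v=L(z_*)v_U\in\ker K(z_*)$, differentiation gives $v_U^\top\widetilde K'(z_*)v_U=v^\top K'(z_*)v$. ∎

For a wire of length $\ell$, put

$$
\phi=\frac{z^\ell}{1-z^{2\ell}},\qquad\psi=\frac{z^{2\ell}}{1-z^{2\ell}}.
$$

Both tend to zero uniformly on $|z|\le1/4$ as $\ell\to\infty$.

**Lemma 4.** *Let $|z|\le1/4$.*

*(a) Adding a wire between $i$ and $j$ and eliminating its interior adds $\begin{pmatrix}\psi&-\phi\\-\phi&\psi\end{pmatrix}$ to the $\{i,j\}$ block of $K$. For real $z>0$, the extension of a vector $v$ to the interior has absolute sum at most $(|v_i|+|v_j|)/3$.*

*(b) Adding an agent linked only to $i$ and eliminating her leaves $K$ unchanged. The extension gives her the value $zv_i$.*

**Proof.** An isolated agent has $K=1$. A new link that lies in no triangle has counting number one and lowers the counting number of each endpoint by one. By (2), it adds

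$$
\frac1{1-z^2}\begin{pmatrix}z^2&-z\\-z&z^2\end{pmatrix} \tag{8}
$$

to the block of its endpoints. Part (b) follows directly.

For (a), number the wire $0,\dots,\ell$. Its interior equations are $(1+z^2)v_n=z(v_{n-1}+v_{n+1})$. This system is strictly diagonally dominant, and its solution is

$$
v_n=\frac{(z^n-z^{2\ell-n})v_0+(z^{\ell-n}-z^{\ell+n})v_\ell}{1-z^{2\ell}}.
$$

The wire contributes $(z^2v_0-zv_1)/(1-z^2)=\psi v_0-\phi v_\ell$ to the row of its first endpoint, and symmetrically at the other end. For real $z>0$, we have $|v_n|\le z^n|v_0|+z^{\ell-n}|v_\ell|$. Summing gives the bound. ∎

Fix an admissible pair $(\lambda,m)$ and a connected graph $\Gamma$ in which every vertex has degree $d\ge1$. Build $G_\ell(\Gamma)$ as follows. For each vertex $\alpha$, take a chamber with port $o_\alpha$. For each edge $\alpha\beta$, take an inverter and join its agents 1 and 2 to $o_\alpha$ and $o_\beta$, respectively, by wires of length $\ell$. Automorphisms of $\Gamma$ act on this network; when an edge is reversed, apply the symmetry $(1\,2)(3\,4)$ of its inverter.

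**Lemma 5.** *For large $\ell$, $G_\ell(\Gamma)$ has a leading root $z_\ell$, and $z_\ell\to1/\lambda$. Restriction to the ports maps its leading space isomorphically onto the eigenspace of the least eigenvalue of the adjacency matrix $A_\Gamma$. The leading vector with fixed port values $(y_\alpha)$ tends to the constant $y_\alpha$ on chamber $\alpha$, and to zero on the inverters.*

**Proof.** The chamber $C$ is a connected circulant graph of degree $\lambda+1$. It has no triangle, because two differences congruent to 1 modulo 3 sum to a difference congruent to 2. It contains the odd circle $0,1,2,3,4$. Thus its adjacency matrix $A_C$ has the simple eigenvalue $\lambda+1$, and all other eigenvalues $\nu$ satisfy $|\nu|<\lambda+1$. By (8),

$$
K_C(z)=\frac{(1+\lambda z^2)I-zA_C}{1-z^2}.
$$

On constant vectors this equals $(1-\lambda z)/(1+z)$. Other singular points have $s=1/z$ solving $s^2-\nu s+\lambda=0$. Nonreal solutions have modulus $\sqrt\lambda$. Real solutions satisfy $|s|+\lambda/|s|<\lambda+1$, so $|s|<\lambda$. Hence $C$ has leading root $1/\lambda$, and its leading space consists of the constants.

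Work on a disc of radius slightly above $1/\lambda$ on which $K_{I_m}$ is invertible. Eliminate the wires and then the inverters. For large $\ell$ the second step is allowed, since

$$
R=\left(K_{I_m}+\psi(e_1e_1^\top+e_2e_2^\top)\right)^{-1}
$$

exists and tends uniformly to $K_{I_m}^{-1}$. By symmetry $R_{11}=R_{22}$, so the result is

$$
I\otimes K_C+(\kappa_0I+\kappa_1A_\Gamma)\otimes e_0e_0^\top,\qquad
\kappa_0=d(\psi-\phi^2R_{11}),\quad\kappa_1=-\phi^2R_{12}.
$$

This converges uniformly to $I\otimes K_C$. Lemma 3 gives a leading root $z_\ell\to1/\lambda$. By (3), $\kappa_1(z_\ell)>0$ for large $\ell$.

Diagonalizing $A_\Gamma$ gives one block $K_C+(\kappa_0+\kappa_1\nu)e_0e_0^\top$ for each of its eigenvalues $\nu$. At $z_\ell$, all blocks are positive semidefinite and at least one is singular. Each tends to $K_C(1/\lambda)$. So a singular block has a one-dimensional kernel, spanned by a vector $u$ with $u_0=1$ and $u\to\mathbf 1$.

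If that block's eigenvalue $\nu$ exceeded the least eigenvalue $\nu_{\min}$, the quadratic form of the $\nu_{\min}$ block at $u$ would be $\kappa_1(\nu_{\min}-\nu)<0$, a contradiction. The kernel therefore consists of the vectors $y\otimes u$ with $A_\Gamma y=\nu_{\min}y$. Their extensions to the inverters are $O(\phi)$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 1.** (a) Choose an admissible pair with $\lambda$ so large that $K_H$ has no pole and is invertible on $|z|\le2/\lambda$. Put $D=K_H(1/\lambda)$ and $k=\operatorname{rank}S+1$.

The zero-sum subspace of $\mathbb R^k$ has dimension $\operatorname{rank}S$, so $DSD$ is the Gram matrix of vectors in that subspace. Approximate them by rational zero-sum vectors. This gives a rational matrix $Y$, with $k$ columns and zero row sums, such that $D^{-1}YY^\top D^{-1}$ is entrywise within $\varepsilon/2$ of $S$. Choose positive integers $n_1,n_2$ so that $W=n_1Y+n_2J$ has positive integer entries. Every row of $W$ sums to $kn_2$, and

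$$
W(I-J/k)W^\top=n_1^2YY^\top. \tag{9}
$$

Let $\Gamma$ be the complete graph on $k$ vertices. Its least eigenspace is the zero-sum subspace. Fix $\ell$ large enough for Lemma 5 and for $z_\ell<2/\lambda$. For every permutation $\pi$ of $\{1,\dots,k\}$, add to $G_\ell(\Gamma)$ a copy $H_\pi$ of $H$. Join its agent $i$ to $o_{\pi(\alpha)}$ by $W_{i\alpha}$ wires of length $\ell'$. The resulting network is connected and contains $H$, which we identify with $H_{\mathrm{id}}$. Every permutation of the ports extends to a symmetry of the network.

Eliminate the new wires. As $\ell'\to\infty$, the resulting matrix function converges uniformly on $|z|\le2/\lambda$ to

$$
K_{G_\ell(\Gamma)}\oplus K_H\oplus\dots\oplus K_H.
$$

By Lemma 3, the network has a leading root $z_*$ for large $\ell'$, and $z_*\to z_\ell$. Let $V$ be its leading space.

Lemmas 3(b) and 5 imply that, for large $\ell'$, restriction to the ports is injective on $V$ and its image does not contain $\mathbf 1$. Otherwise a limit of unit vectors would be a nonzero leading vector of $G_\ell(\Gamma)$ with constant port values. The image is nonzero and invariant under all permutations. The only invariant subspaces of $\mathbb R^k$ are zero, the constants, the zero-sum subspace and the whole space. So the image is exactly the zero-sum subspace.

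It follows that $P=\lim_tz_*^t\eta_t$ has rank $k-1$. Its block on the set $O$ of ports is positive semidefinite, is invariant under permutations, and has the zero-sum subspace as its range. Thus $P_{OO}$ is a positive multiple of $I-J/k$.

Evaluate $\phi$ and $\psi$ at $z_*$ for length $\ell'$, and put $D_*=K_H(z_*)+kn_2\psi I$. For $v\in V$, the rows indexed by $H$ read $D_*v_H=\phi Wv_O$. Since $P$ is symmetric with range $V$, (9) gives

$$
P_{HH}=\phi^2D_*^{-1}WP_{OO}W^\top D_*^{-1}=\gamma\,D_*^{-1}YY^\top D_*^{-1} \tag{10}
$$

for some $\gamma>0$. Taking $\ell$ large and then $\ell'$ large brings $D_*$ arbitrarily close to $D$. So $P/\gamma$ has the required properties.

(b) By symmetric Gaussian elimination and clearing denominators, a positive multiple of $S$ equals $\sum_jd_jy_jy_j^\top$, with positive integers $d_j$ and integer vectors $y_j$. Let the columns of $Y$ consist of $d_j$ copies each of $y_j$ and $-y_j$, and let $k$ be their number. Then $Y$ has zero row sums and $YY^\top$ is a positive multiple of $S$. Repeat the construction. Now $K_H=I$, so $D_*$ is scalar and (10) is exactly a positive multiple of $S$. ∎

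**Proof of Corollary 1.** Let $y_i=1$ on one camp and $y_i=-1$ on the other. Apply Theorem 1(a) with $S=yy^\top$ and $\varepsilon<1$. Then $P=vv^\top$, and we can choose the sign of $v$ so that $v_iy_i>0$ throughout $H$. By (7), the camps become certain of opposite states whenever $\sum_{\tau<T}z_*^\tau v^\top x_\tau\ne0$. A single nonzero signal in $H$ satisfies this condition. ∎

**Proof of Theorem 2.**

*Step 1: Uniform control of $H$.* By (2) and (4), $K_H(z)=I-zA_H+O(z^2)$, and entries between distinct unlinked agents vanish. Each row depends only on one agent's local network. Given $\Delta$, there are finitely many possible local networks. Hence some $r\in(0,1/4]$ has the following properties for every $H$ of maximum degree at most $\Delta$:

- for $|z|\le r$, $K_H$ has no pole and the absolute row sums of $K_H-I$ are at most $1/4$;
- for real $0<z\le r$, the entries of $K_H$ on links are negative.

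Fix an admissible pair with $2/\lambda\le r$. It depends only on $\Delta$.

*Step 2: The ring.* Let $\Gamma$ be a circle on $2k$ vertices, with $k\ge2$ to be chosen. Its least eigenvalue is simple, with an alternating eigenvector. By Lemma 5, we can choose $\ell$ so that $1/(2\lambda)<z_\ell<2/\lambda$ and the leading space of $G_\ell(\Gamma)$ is spanned by a vector $v$ with $v_{o_\alpha}=(-1)^\alpha$ and $|v_i|\le2$ on all chambers and inverters.

Rotation by one vertex sends $v$ to $-v$, so $\sum_iv_i=0$. There are $2k$ chambers, $2k$ inverters and $4k$ wires. By Lemma 4(a), the absolute sum of $v$ on each wire's interior is at most one.

Give each even port one new neighbor, and call the resulting network $F_0$. By Lemma 4(b), its leading root is still $z_\ell$, and $v$ takes the value $z_\ell$ at each new agent. Therefore

$$
\sum_{i\in F_0}v_i=kz_\ell\ge\frac k{2\lambda},\qquad\|v\|_2\le C_0\sqrt k, \tag{11}
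$$

where $C_0$ depends only on $\Delta$.

*Step 3: Attaching $H$.* Join an odd port $o$ to an agent $h\in H$ by a wire of length $\ell'$. Let $F$ consist of $F_0$ and the wire's interior, and let $f$ be the interior agent next to $h$. Degrees in $F$ are at most $\bar\Delta=\max\{\lambda+4,m+3\}$, and $F$ has no clique of four agents.

On $|z|\le2/\lambda$ we have $|\psi|\le1/4$. By Step 1 and a Neumann series,

$$
R=(K_H+\psi e_he_h^\top)^{-1}
$$

exists there and has absolute row sums at most two. For real $z>0$, the matrix being inverted is strictly diagonally dominant, has positive diagonal, and has negative entries exactly on the links of $H$. Expand its inverse around its diagonal. All terms are nonnegative and $H$ is connected, so every entry of $R$ is positive.

Eliminating the wire and then $H$ leaves

$$
K_{F_0}+(\psi-\phi^2R_{hh})e_oe_o^\top.
$$

As $\ell'\to\infty$, this tends to $K_{F_0}$ uniformly in $z$, $H$ and $h$. Lemma 3(b) applies along every sequence of triples $(\ell',H,h)$ with $\ell'\to\infty$. So one value of $\ell'$ ensures the following for all $H$ and $h$. The whole network has a leading root $z_*<2/\lambda$, and its leading space is spanned by a single vector $u$ with $u_o=-1$ and $\sum_{i\in F_0}|u_i-v_i|\le1$.

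On $H$, this vector equals $-\phi Re_h$. It is strictly negative there, and its absolute sum is at most $2\phi\le1$. Its absolute sum on the wire's interior is also at most one. By (11),

$$
\sum_iu_i\ge\frac k{2\lambda}-3,\qquad\|u\|_2\le C_0\sqrt k+3.
$$

*Step 4: Beliefs.* Let $\xi=\sum_{\tau<T}z_*^\tau u^\top x_\tau$. By (7), $z_*^tb_{t+1}$ tends to a positive multiple of $\xi u$. So all of $H$ becomes certain of state 0 if $\xi>0$, and of state 1 if $\xi<0$. Taking $k>6\lambda$ makes $\sum_iu_i$ positive, which proves (b).

Let $\mu_\theta$ and $s_\theta^2$ be the mean and variance of a signal in state $\theta$. The mean of $\xi$ has the sign of $\mu_\theta$ and absolute value at least $|\mu_\theta|\sum_iu_i$. Its variance is at most $s_\theta^2\|u\|_2^2/(1-z_*^2)\le2s_\theta^2\|u\|_2^2$. Chebyshev's inequality gives

$$
\Pr(\mu_\theta\xi\le0\mid\theta)\le\frac{2s_\theta^2\,(C_0\sqrt k+3)^2}{\mu_\theta^2\,\bigl(k/(2\lambda)-3\bigr)^2}.
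$$

For large $k$ this is below $\varepsilon$ in both states, independently of $H$, $h$ and $T$. This proves (a). ∎

**Lemma 6.** *Take finitely many conditionally independent, atomless log-likelihood ratios $x_j$. Suppose the sign of each errs with ex ante probability at most $e$. If $w_j\ge0$ are not all zero, the sign of $\sum_jw_jx_j$ errs with ex ante probability at most $e$.*

**Proof.** Nonzero linear combinations of the signals vanish with probability zero. Discard signals with zero weight, and induct on the number that remain. Their sum $L$ is the posterior log odds given these signals.

If all weights are equal, the rule is Bayes optimal given these signals, and so is at least as accurate as any one of them. Otherwise let $\delta$ be the smallest weight, and write $\sum_jw_jx_j=L'+\delta L$. The sum $L'$ has nonnegative weights and involves fewer signals. Whenever $L'+\delta L$ and $L'$ have opposite signs, the former has the sign of $L$ and so selects the more probable state. It therefore errs no more often than $L'$, to which the induction hypothesis applies. ∎

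**Proof of Theorem 3.** (a) Take $z_0$ from (6), and let $n\ge1$ be the order of the pole of $M^{-1}$ there. Then

$$
Q=\lim_{z\uparrow z_0}(z_0-z)^nM(z)^{-1}
$$

is nonzero and positive semidefinite.

Suppose the network is eventually unanimous for state 1. Each coordinate of $M(z)^{-1}X(z)=\sum_tb_{t+1}z^t$ has eventually nonnegative coefficients and no pole in $[0,z_0)$. By Pringsheim's theorem its series converges on that interval, and is therefore bounded below there. Multiplying by $(z_0-z)^n$ and taking the limit gives

$$
QX(z_0)\ge0 \tag{12}
$$

coordinatewise. Eventual unanimity for state 0 gives the reverse inequality.

If the range of $Q$ contains no nonzero nonnegative vector, either kind of unanimity implies $QX(z_0)=0$. Let $Z$ be the proper subspace defined by this equation. Then (a) holds with any choice of weights.

Otherwise choose $\zeta$ with $Q\zeta\ge0$ and $Q\zeta\ne0$. We use a standard projection argument. Write $Q$ as the Gram matrix of vectors $u_i$, and project $\sum_j\zeta_ju_j$ onto the closed convex cone that they generate. The projection is $\sum_jy_ju_j$ for some $y\ge0$. Its optimality condition is

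$$
\Big\langle u_i,\sum_j(\zeta_j-y_j)u_j\Big\rangle\le0\quad\text{for all }i.
$$

Thus $Qy\ge Q\zeta$, so $Qy$ is nonnegative and nonzero. Set $w_t^i=z_0^t(Qy)_i$. Then

$$
\sum_{i,\,t<T}w_t^ix_t^i=y^\top QX(z_0).
$$

By (12) and $y\ge0$, this is nonnegative under eventual unanimity for state 1, and nonpositive under eventual unanimity for state 0. Let $Z$ be the hyperplane on which it vanishes.

(b) Conditional independence and the absence of atoms give $Z$ probability zero. By (a), eventual unanimity for the false state almost surely implies that the weighted sum has the wrong sign. Lemma 6 bounds the probability of this event by $e$. ∎
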